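# Testability and Identification under Endogenous Context-Dependent Choice Models

Claude

*Autonomous unpublished manuscript*

Bai, El Housni, Rusmevichientong and Topaloglu (2023) model context effects by subtracting from each product's utility a multiple $\alpha$ of the expected maximum utility of the assortment. They build on the multinomial logit model and ask what happens under other base models. We determine when such an effect can be told apart from ordinary customer heterogeneity. Consider any base with finitely many customer segments, within which the noises are independent and integrable and the product noises are continuous. For every $\alpha>0$, the resulting model agrees with a random utility model on all finite sets of products if and only if the base is a multinomial logit model with an arbitrarily distributed no-purchase utility. The original Context-MNL model falls in this exception: for $\alpha>0$, it is exactly a mixed logit model with a Fuss–Catalan mixing law. Under every other base in the class, the no-purchase probabilities alone contradict random utility. When known at all assortments and product values, they also identify $\alpha$ and the law of the noise differences within the class. For i.i.d. noise with a log-concave survival function, we settle the random utility question for all $\alpha>-1$.

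## 1. Introduction

A context-dependent choice model lets the utility of a product change with the products shown next to it. The competing explanation of the same sales data is heterogeneity: each customer has fixed preferences, and preferences differ across customers. The distinction matters for operations. Under fixed preferences, for example, a larger assortment never lowers the probability of a sale.

Bai et al. (2023) introduce a context effect that needs no hand-picked attributes. In their Context-MNL model, the reference point is the expected maximum utility of the assortment, and one parameter $\alpha$ measures its influence. They give algorithms for estimation, assortment optimization and pricing, and they reject $\alpha=0$ on hotel booking data. They close by asking whether the construction extends to other choice models.

Rejecting $\alpha=0$ rules out only one model with fixed preferences. We ask when an endogenous context effect rules out all of them, and when its size can be recovered without knowing the noise distribution. For positive $\alpha$ and finitely many segments, both questions have the same answer: always, except under logit.

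### 1.1 Main Contributions

We allow any number of products, with arbitrary intrinsic values. A base is *finite* if it has finitely many segments with independent noises in each. Section 2 gives the precise assumptions.

**Logit Hides the Context Effect:** Under a logit base, any $\alpha>0$ can be replaced by a change in the distribution of the no-purchase utility (Theorem 3.1). The Context-MNL model is a mixed logit model when $\alpha\ge0$, and it violates random utility when $\alpha<0$ (Theorem 3.2).

**Every Other Finite Base Reveals It:** Our main result is the converse. If a finite base is not logit, then for every $\alpha>0$, however small, there is a set of products on which no distribution over rankings reproduces the no-purchase probabilities (Theorem 4.1). No smoothness or tail conditions are needed beyond continuity and finite means. We also treat infinitely many segments when $\alpha$ is large (Theorem 4.2), and negative $\alpha$ under i.i.d. noise with a log-concave survival function (Theorem 4.3).

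**Nonparametric Identification:** Within the class of finite bases, the no-purchase probabilities identify a positive $\alpha$ if and only if the base is not logit (Theorems 3.1 and 5.1). The model with $\alpha>0$ also describes customers who can postpone their purchase, with discount factor $\alpha/(1+\alpha)$. The same dichotomy therefore holds for the discount factor in this stationary stopping problem.

**Tractability:** Testability is compatible with efficient optimization. A latent-class logit base can produce severe choice overload, yet it admits an approximation scheme when the number of segments is fixed (Section 6).

### 1.2 Literature Review

Expectation-based reference points are studied by Kőszegi and Rabin (2006). The specification we use, and its Gumbel case, are due to Bai et al. (2023), who prove substitutability but do not examine consistency with random utility.

Block and Marschak (1960) and Falmagne (1978) characterize random utility through linear inequalities. Hofbauer and Sandholm (2002), Fudenberg et al. (2015), Feng et al. (2017) and Ruan et al. (2022) compare it with perturbed utility and marginal distribution models. The Context-MNL model is a marginal exponential model in the sense of Mishra et al. (2014). Our question concerns the whole family obtained by varying the base.

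The closest characterization is that of Yellott (1977). He shows that, among i.i.d. additive models, only Gumbel noise leaves choice unchanged when every alternative is replicated equally often. Our proof ends with the same max-stability equation. He assumes an invariance that yields this equation, whereas we derive it from the existence of an arbitrary rationalizing distribution. We also use a de Finetti-type moment representation (see Berg et al. 1984) and the Fuss–Catalan laws of Młotkowski (2010).

The stopping problem goes back to McCall (1970), and Melnikov (2013) uses a logit version for durable goods. Rust (1994) and Magnac and Thesmar (2002) show that discount factors are not identified without restrictions. Abbring and Daljord (2020) use exclusion restrictions with a known noise distribution. We take the product values as known and the noise distribution as unknown. One part of Theorem 5.1 exploits the failure of demand to be a gradient, an idea that Abaluck and Adams-Prassl (2021) use for consideration sets.

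**Organization:** Section 2 formulates the model. Section 3 treats logit bases, and Section 4 proves the converse. Section 5 covers identification, Section 6 covers assortment optimization, and Section 7 concludes.

## 2. Model

There are $n$ kinds of products. A *product* is a pair $a=(i,\mu)$, where $i$ is its kind and $\mu=\mu_a\in\mathbb R$ is its intrinsic value. An *assortment* $S$ is a finite list of products. Repetitions are allowed, and each entry has its own noise. We write $S+s$ for the assortment obtained by adding $s$ to every value, as under a uniform price cut.

### 2.1 Endogenous Context over a General Base

A *base* specifies the noise. Each customer belongs to a random segment $\kappa$. Given $\kappa$, the product noises $\epsilon_a$ and the no-purchase noise $\epsilon_0$ are independent, and a product of kind $i$ has noise with a continuous distribution function $G_{i\kappa}$. All noises have finite unconditional means. By a common shift, we set $\mathbb E[\epsilon_0]=0$.

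The base is *finite* if $\kappa$ takes finitely many values, each with positive probability. Finite bases include the latent-class logit, independent probit, exponomial and heteroscedastic extreme value models.

For nonempty $S$, let $M_S=\max_{a\in S}(\mu_a+\epsilon_a)$ and
$$V(S)=\mathbb E[\max\{M_S,\epsilon_0\}]=\mathbb E[(M_S-\epsilon_0)^+].$$
Given $\alpha>-1$, the context model assigns the utilities
$$\mathsf{Util}_a(S)=\mu_a-\alpha W(S)+\epsilon_a,\qquad \mathsf{Util}_0=\epsilon_0,$$
where $W(S)$ is the expected maximum of these same utilities. Thus
$$W(S)=V\big(S-\alpha W(S)\big).\tag{1}$$
Let $\phi_a(S)$ be the probability of choosing $a$, let $q(S)$ be the no-purchase probability, and let $P=1-q$. A superscript $0$ denotes the same quantities at $\alpha=0$. With i.i.d. Gumbel noise of scale one, we recover the Context-MNL model.

**Lemma 2.1 (Change of Variable)** *Equation (1) has a unique solution. It is continuously differentiable in the values, with*
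$$\frac{\partial W}{\partial\mu_a}=\frac{\phi_a}{1+\alpha P}.\tag{2}$$
*The map $s(u)=u+\alpha V(S+u)$ is an increasing bijection of $\mathbb R$, and*
$$s'(u)=1+\alpha P^0(S+u),\quad W(S+s(u))=V(S+u),\quad q(S+s(u))=q^0(S+u).\tag{3}$$

*Proof:* Ties have probability zero, so $V$ is continuously differentiable with $\partial V/\partial\mu_a=\phi^0_a$. The maps $w\mapsto w-V(S-\alpha w)$ and $u\mapsto s(u)$ both have derivatives of the form $1+\alpha P^0\ge\min\{1,1+\alpha\}>0$. Hence both are bijections, and the implicit function theorem gives (2). Finally, $w=V(S+u)$ solves $w=V(S+s(u)-\alpha w)$, which gives (3). ■

**Forward-Looking Customers:** Suppose a customer may either buy now or return next period to the same assortment, with all noises drawn afresh. With discount factor $\delta\in(0,1)$, her value $J$ solves $J=\mathbb E[\max\{M_S,\epsilon_0+\delta J\}]$. This is Equation (1) with $W=(1-\delta)J$ and $\delta=\alpha/(1+\alpha)$. Her per-period choice probabilities are those of the context model.

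### 2.2 Rationalizable, Logit and Parallel Models

The context model is *rationalizable* if, for every finite list of products, some distribution over rankings of these products and the no-purchase option reproduces the choice probabilities on all sublists. The distribution may depend on the list in any way. We say that *$q$ is rationalizable* if the same holds when only the no-purchase probabilities must be reproduced.

A base is *logit* if there are $\sigma>0$ and numbers $b_i,c_\kappa$ such that
$$G_{i\kappa}(y)=\exp\big(-e^{-(y-b_i-c_\kappa)/\sigma}\big).$$
All segments then share one multinomial logit model among the products. The no-purchase noise is unrestricted. A latent-class logit model whose segments disagree about the relative appeal of two kinds is not logit in this sense.

A base is *parallel* if the curves $s\mapsto q^0(S+s)$, over all nonempty $S$, are translates of one another. Equivalently, the law of $M_S-\epsilon_0-\mathbb E[M_S]$ does not depend on $S$. Logit bases are parallel.

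## 3. Context Effects under a Logit Base

We recall three facts from Schilling et al. (2012). A function $L$ on $(0,\infty)$ is *completely monotone* if $(-1)^jL^{(j)}\ge0$ for all $j\ge0$.

- The completely monotone functions are exactly the Laplace transforms of positive measures on $[0,\infty)$.
- They are closed under multiplication.
- If $L$ and $v'$ are completely monotone and $v>0$, then $L\circ v$ is completely monotone.

**Theorem 3.1 (Logit Hides the Context Effect)** *If the base is logit and $\alpha>0$, then there is a single-segment logit base that gives the same choice probabilities with $\alpha=0$.*

*Proof:* By rescaling, take $\sigma=1$. Let $U=\sum_{(i,\mu)\in S}e^{\mu+b_i}$ and $T=e^{c_\kappa-\epsilon_0}$. Then $q^0(S)=L(U)$ and $V(S)=v(U)$, where
$$L(z)=\mathbb E[e^{-zT}],\qquad v(z)=\int_0^z\frac{1-L(t)}{t}\,dt .$$
Both $L$ and $v'(z)=\mathbb E[\int_0^Te^{-zt}dt]$ are completely monotone.

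By (1), $q(S)=L(z)$, where $z$ solves $U=ze^{\alpha v(z)}$. Therefore
$$\frac{dz}{dU}=\chi(z),\qquad \chi(z)=e^{-\alpha v(z)}\cdot\frac{1}{1+\alpha(1-L(z))}.$$
Each factor of $\chi$ is completely monotone by the composition rule. We have $(-d/dU)^jq=L_j(z)$, where $L_0=L$ and $L_{j+1}=-\chi L_j'$. By induction, every $L_j$ is completely monotone, and hence nonnegative.

Thus $q$ is completely monotone in $U$. It has limits one and zero at the two ends, so $q=\mathbb E[e^{-UT'}]$ for some random variable $T'\in(0,\infty)$. This is the no-purchase probability of the logit base with $c_\kappa=0$ and no-purchase noise $\epsilon_0'=-\log T'$. In both models, a buyer chooses $(i,\mu)$ with probability $e^{\mu+b_i}/U$. So all choice probabilities agree.

It remains to check integrability. For $S=\{a\}$,
$$\mathbb E|\mu_a+\epsilon_a-\epsilon_0'|=\int_{-\infty}^0P(S+s)\,ds+\int_0^\infty q(S+s)\,ds .$$
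This is finite by (3), because $s'(u)$ is bounded and the original noises are integrable. ■

The proof uses only that $M_S$ is Gumbel with a fixed scale and is independent of which product attains it. It therefore also applies to generalized extreme value noise (McFadden 1978), such as nested logit, with an independent no-purchase noise.

For the Context-MNL model, the hidden heterogeneity is explicit. Let $p=1+\alpha$ and
$$A_j=\frac1{pj+1}\binom{pj+1}{j},\qquad j\ge0.$$
Młotkowski (2010) shows that, for real $p\ge1$, these numbers are the moments of a compactly supported probability law on $[0,\infty)$, called the Fuss–Catalan law.

**Theorem 3.2 (Context-MNL as a Mixed Logit)** *Consider the Context-MNL model.*

(a) *If $\alpha\ge0$ and $T$ has the Fuss–Catalan law with $p=1+\alpha$, then*
$$\phi_a(S)=\mathbb E\left[\frac{Te^{\mu_a}}{1+T\sum_{b\in S}e^{\mu_b}}\right].$$

(b) *If $-1<\alpha<0$, then $q$ is not rationalizable. Fewer than $3/|\alpha|$ products suffice for a violation.*

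*Proof:* Let $U=\sum_{a\in S}e^{\mu_a}$. Here $q=e^{-W}$, and (1) reads $q=1-Uq^p$. Lagrange inversion gives $q(U)=\sum_jA_j(-U)^j$ near zero.

For (a), it follows that $q(U)=\mathbb E[1/(1+UT)]$ near zero. Both sides are real analytic on $[0,\infty)$, so they agree there. Now use $\phi_a=(1-q)e^{\mu_a}/U$.

For (b), choose an integer $j$ with $2<|\alpha|j<3$, which exists because $|\alpha|<1$. Then $j\ge3$ and
$$j!\,A_j=\prod_{r=2}^j(r-|\alpha|j)<0.$$
Take $j$ products with $e^{\mu}=t$. By inclusion–exclusion, a rationalizing distribution ranks all of them above the no-purchase option with probability
$$\sum_{l=0}^j(-1)^l\binom jl q(lt)=t^j\big(j!\,A_j+o(1)\big).$$
This is negative for small $t$. ■

By part (a), a significant positive estimate of $\alpha$ from independent transactions is equally good evidence for a random intercept with no context effect.

## 4. Testability

The main result shows that no other finite base behaves in this way.

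**Theorem 4.1 (Only Logit Hides the Context Effect)** *For a finite base and any $\alpha>0$, the following are equivalent:*

(a) *the context model is rationalizable;*

(b) *$q$ is rationalizable;*

(c) *the base is logit.*

We also prove two complements.

**Theorem 4.2 (Arbitrary Mixtures)** *If a base, finite or not, is not parallel, then $q$ is not rationalizable for all sufficiently large $\alpha$.*

**Theorem 4.3 (Both Signs of $\alpha$)** *Suppose all noises, including $\epsilon_0$, are i.i.d. with a continuous distribution function $G$, and $1-G$ is log-concave. For $\alpha>-1$, the context model is rationalizable if and only if either $\alpha=0$, or $\alpha>0$ and $G$ is Gumbel.*

The idea is to integrate over uniform price changes, which eliminates the fixed point in (1). What remains compares one customer's draw with the best of several independent draws. Rationalizability forces the two to have the same form.

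### 4.1 An Integral Identity

A *profile* is a function $x(i,\mu)$ that, for each $i$, is continuous and nonincreasing in $\mu$, with limit one at $-\infty$ and zero at $+\infty$. Its translates are $x^{[s]}(i,\mu)=x(i,\mu+s)$. Products and powers of profiles are taken pointwise, and they are again profiles. We write $x_a=x(i,\mu)$ and $x^S=\prod_{a\in S}x_a$.

The base defines the random profile
$$\zeta(i,\mu)=G_{i\kappa}(\epsilon_0-\mu).$$
It is the probability, given $\kappa$ and $\epsilon_0$, that the product loses to the no-purchase option. By conditional independence, $q^0(S)=\mathbb E[\zeta^S]$.

Let $A$ be a finite set of products. We evaluate a function $f$ on $[0,1]^A$ at a profile by restricting the profile to $A$. For independent copies $\zeta_1,\zeta_2,\ldots$ of $\zeta$, define
$$\mathsf B_m(f)=\int_{\mathbb R}\mathbb E\big[f\big((\zeta_1\cdots\zeta_m)^{[s]}\big)\big]\,ds .$$

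To control these integrals, let
$$\omega(x)=\Big(\sum_{a\in A}x_a\Big)\Big(\sum_{a\in A}(1-x_a)\Big),$$
which vanishes only at the constant vectors $\mathbf 0$ and $\mathbf 1$. Since $\omega\le|A|\min\{\sum x_a,\sum(1-x_a)\}$, finite means give $\mathsf B_1(\omega)<\infty$. Since $\omega(xy)\le\omega(x)+\omega(y)$,
$$\mathsf B_m(\omega)\le m\,\mathsf B_1(\omega).\tag{4}$$

A polynomial $f=\sum_Sc_Sx^S$ is *admissible* if $f(\mathbf 0)=f(\mathbf 1)=0$. Such a polynomial is bounded in absolute value by a multiple of $\omega$. It is also a linear combination of differences $x^S-x^{S'}$ with $S,S'$ nonempty. For admissible $f$, define
$$\mathsf R_m(f)=\int_{\mathbb R}\sum_Sc_S\,q(S+s)^m\,ds .$$
This quantity depends only on the observed no-purchase probabilities.

**Lemma 4.4 (Integral Identity)** *For $\alpha>-1$, $m\ge1$ and admissible $f$,*
$$\mathsf R_m(f)=(1+\alpha)\,\mathsf B_m(f)-\alpha\,\mathsf B_{m+1}(f).\tag{5}$$

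*Proof:* Fix a nonempty $S$ and a real number $u_0$. By (3),
$$\int_{s(u_0)}^\infty q(S+s)^m\,ds=\int_{u_0}^\infty\Big[(1+\alpha)\,q^0(S+u)^m-\alpha\,q^0(S+u)^{m+1}\Big]du .$$
Both sides are finite because the noises are integrable. As $u_0\to-\infty$, we have $s(u_0)-u_0=\alpha V(S+u_0)\to0$. So the lower limit on the left can be replaced by $u_0$ with an error that tends to zero. Multiply by $c_S$, sum over $S$, and let $u_0\to-\infty$. The result follows because $q^0(S+u)^m=\mathbb E[((\zeta_1\cdots\zeta_m)^{[u]})^S]$. ■

A *test function* is a function $\omega h$ with $h$ continuous on $[0,1]^A$. By (4) and uniform polynomial approximation of $h$, a finite linear identity among the $\mathsf B_m$ extends from admissible polynomials to test functions.

**Lemma 4.5 (Positivity)** *Suppose $q$ is rationalizable. For each $A$ and $s$, there is a random vector $\xi(s)\in[0,1]^A$ with $\mathbb E[\xi(s)^S]=q(S+s)$ for all lists $S$ from $A$. Identity (5) then holds for all test functions, with*
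$$\mathsf R_m(f)=\int_{\mathbb R}\mathbb E\big[f(\xi_1(s)\cdots\xi_m(s))\big]\,ds,$$
*where the $\xi_j(s)$ are independent copies. In particular, $\mathsf R_m(f)\ge0$ whenever $f\ge0$.*

*Proof:* Take $N$ copies of each product of $A+s$, and draw a ranking from a rationalizing distribution. Let $\xi_a^N$ be the fraction of the copies of $a$ ranked below the no-purchase option.

For a list $S$, pick one copy uniformly at random for each entry. The probability that all picked copies are ranked below the no-purchase option is $\mathbb E[(\xi^N)^S]$. The picks are distinct except with probability $O(|S|^2/N)$, so this expectation tends to $q(S+s)$. Let $\xi(s)$ be a weak limit point of $\xi^N$.

The formula for $\mathsf R_m$ now holds for admissible polynomials. Since $\mathsf R_m(\omega)<\infty$ by (5), uniform approximation extends (5) to test functions. ■

As an illustration, take i.i.d. logistic noise and two products with $\mu_a\ne\mu_b$. The polynomial
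$$f=\big(e^{\mu_b}x_b(1-x_a)-e^{\mu_a}x_a(1-x_b)\big)^2$$
vanishes on every translate of $\zeta$ but not on $\zeta^2$. Hence $\mathsf R_1(f)=-\alpha\mathsf B_2(f)<0$ when $\alpha>0$, which violates Lemma 4.5. The next lemma replaces this algebraic relation by a general argument.

### 4.2 Rigidity

An *orbit set* $C$ consists of all translates of finitely many profiles, together with $\mathbf 0$ and $\mathbf 1$. It is compact in the product topology, being a continuous image of finitely many copies of $[-\infty,\infty]$.

For any compact set $C$ containing $\mathbf 0$ and $\mathbf 1$, let $d_C$ be the function on $[0,1]^A$ that gives the distance to the restriction of $C$ to $A$. By compactness, $x\in C$ if and only if $(\omega d_C)(x)=0$ for every finite $A$.

For a finite base, choose $y_k$ in the support of $\epsilon_0$ given $\kappa=k$, and set
$$x_k(i,\mu)=G_{ik}(y_k-\mu).$$
The *orbit set of the base* is the one generated by these profiles. It contains every translate of $\zeta$. For every nonnegative test function $f$,
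$$\mathsf B_m(f)=0\quad\Longrightarrow\quad f(x_{k_1}\cdots x_{k_m})=0\ \text{ for all }k_1,\ldots,k_m.\tag{6}$$
Indeed, given the $m$ segments, the integrand is continuous in $s$ and in the $m$ no-purchase noises. The point $(0,y_{k_1},\ldots,y_{k_m})$ lies in the support of the integrating measure.

**Lemma 4.6 (Rigidity)** *Consider a finite base and any orbit set $C$. If $\mathsf B_m(\omega d_C)=0$ for all $m$ and $A$, then the base is logit.*

*Proof:* By (6), every finite product of the $x_k$ lies in $C$. Fix such a product $x$. We first show that $x$ has the Gumbel form.

Let $\mathcal T$ be the set of $t>0$ for which $x^t=x^{[h(t)]}$ for some real $h(t)$. A profile is not periodic, so $h(t)$ is unique. It follows that $\mathcal T$ is a multiplicative group and $h(tt')=h(t)+h(t')$. Moreover, $h(t)>0$ for $t>1$, because $x$ is nonincreasing and takes values in $(0,1)$.

The powers $x,x^2,x^4,\ldots$ all lie in $C$, so two of them are translates of each other. Hence $\mathcal T$ contains $2^j$ for some $j\ge1$. Likewise it contains $3^l$ for some $l\ge1$. So $\mathcal T$ is dense in $(0,\infty)$, and the increasing homomorphism $h$ equals $\sigma\log t$ for some $\sigma>0$.

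Choose $\mu_i$ with $x(i,\mu_i)=e^{-1}$. Then $x(i,\mu_i+\sigma\log t)=e^{-t}$ for all $t\in\mathcal T$. By continuity,
$$-\log x(i,\mu)=w_ie^{\mu/\sigma}\quad\text{for some }w\in(0,\infty)^n .$$

We next compare segments. Let $(\sigma_k,w^k)$ be the parameters of $x_k$. The profile $x_kx_l$ also has the Gumbel form, and a sum of two positive exponentials with different rates is not an exponential. So all $\sigma_k$ are equal.

Translation multiplies $w$ by a scalar. Since all the profiles $x_kx_l^m$ lie in $C$, two of the vectors $w^k+mw^l$, $m\ge1$, are proportional. Hence $w^k$ and $w^l$ are proportional. As $G_{ik}(y)=x_k(i,y_k-y)$, the base is logit. ■

**Lemma 4.7 (Parallel Bases)** *A base is parallel if and only if $\mathsf B_m(f)=\mathsf B_1(f)$ for all $m$ and all admissible $f$. A finite base is parallel if and only if it is logit.*

*Proof:* Let $Q_S$ be the quantile function of $M_S-\epsilon_0$. The function $s\mapsto q^0(S-s)^m$ is the distribution function of the maximum of $m$ independent copies of this variable. Therefore
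$$\mathsf B_m(x^S-x^{S'})=\int_0^1\big(Q_{S'}(t)-Q_S(t)\big)\,mt^{m-1}\,dt .$$
An integrable function on $[0,1]$ is determined by its moments. So this expression is independent of $m$ exactly when $Q_{S'}-Q_S$ is constant almost everywhere. This proves the first claim.

Now let a finite parallel base have orbit set $C$. Then $\mathsf B_m(\omega d_C)=\mathsf B_1(\omega d_C)=0$, and Lemma 4.6 applies. ■

### 4.3 Proofs of the Theorems

*Proof of Theorem 4.1:* Theorem 3.1 shows that (c) implies (a), and (a) implies (b) by definition. Assume (b). By Lemma 4.5, every nonnegative test function $f$ satisfies
$$0\le\mathsf B_{m+1}(f)\le\frac{1+\alpha}{\alpha}\,\mathsf B_m(f).\tag{7}$$
Let $C$ be the orbit set of the base. Then $\mathsf B_1(\omega d_C)=0$ for every $A$. By (7), $\mathsf B_m(\omega d_C)=0$ for all $m$. Lemma 4.6 gives (c). ■

*Proof of Theorem 4.2:* Suppose $q$ is rationalizable for arbitrarily large $\alpha$. The $\mathsf B_m$ do not depend on $\alpha$, so (7) gives $\mathsf B_{m+1}\le\mathsf B_m$ on nonnegative test functions. This is an inequality between measures on $[0,1]^A\setminus\{\mathbf 0,\mathbf 1\}$. It therefore holds for every nonnegative Borel function that vanishes at $\mathbf 0$ and $\mathbf 1$.

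For $c>0$, let $e_c(x)=|x(1,-c)-x(1,c)|$. Every profile satisfies $\int e_c(x^{[s]})\,ds=2c$, so $\mathsf B_m(e_c)=2c$ for all $m$.

Let $f=x^S-x^{S'}$. Applying the inequality to $e_c(1+f)$ and to $e_c(1-f)$ gives $\mathsf B_{m+1}(e_cf)=\mathsf B_m(e_cf)$. As $c\to\infty$, we have $e_c\to1$ at every profile. Dominated convergence yields $\mathsf B_{m+1}(f)=\mathsf B_m(f)$, so the base is parallel by Lemma 4.7. ■

*Proof of Theorem 4.3:* The case $\alpha=0$ is immediate, and Theorem 4.1 covers $\alpha>0$. Suppose $\alpha<0$ and $q$ is rationalizable. Both coefficients on the right side of (5) are now positive.

Let $C$ be the orbit set of the base, and let $D$ be the compact set of products of three elements of $C$. Since $\mathbf 1\in C$, we have $\mathsf B_2(\omega d_D)=\mathsf B_3(\omega d_D)=0$. Thus $\mathsf R_2(\omega d_D)=0$.

It follows that, for almost every $s$, each $x$ in the support of $\xi(s)$ satisfies $d_D(x^2)=0$. So the test function $f(x)=\omega(x)d_D(x^2)$ has $\mathsf R_1(f)=0$. By (5), $\mathsf B_2(f)=0$. By (6), applied for every $A$, we get $x_1^4\in D$. In other words, for some $r\in\{1,2,3\}$ and real numbers $h_j$,
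$$G(y)^4=\prod_{j=1}^rG(y-h_j)\quad\text{for all }y.\tag{8}$$

Some $h_j$ is positive, since otherwise the right side is at least $G(y)^3$. Fix such an $h_j$. If $G$ had a largest zero $y_0$, then (8) would fail at $y_0+h_j$. If there were a smallest $y_0$ with $G(y_0)=1$, then (8) would fail at $y_0$. So $\Lambda=-\log G$ is finite and positive, and
$$\Lambda(y)=\tfrac14\sum_{j=1}^r\Lambda(y-h_j).$$

We now use Deny's theorem (Deny 1960; see also Ramachandran and Lau 1991). It states that a nonnegative locally integrable solution of this equation is, almost everywhere, a sum of terms $e^{-\beta y}\rho_\beta(y)$. Here $\beta$ ranges over the real roots of $\frac14\sum_je^{\beta h_j}=1$, and each $\rho_\beta\ge0$ has every $h_j$ as a period.

The left side of the root equation is convex in $\beta$ and is less than one at zero. So there is at most one root of each sign. A negative root contributes nothing, because $\Lambda(y)\to0$ as $y\to\infty$. Hence $\Lambda(y)=e^{-\beta y}\rho(y)$, where $\beta>0$ and $\rho$ is positive and continuous with a period $h>0$.

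As the integer $l$ tends to infinity,
$$\log\big(1-G(y+lh)\big)+\beta lh\ \longrightarrow\ -\beta y+\log\rho(y).$$
The left side is concave in $y$. So $\log\rho$ is concave and periodic, and hence constant. Thus $G$ is Gumbel, which after rescaling contradicts Theorem 3.2(b). ■

## 5. Identification

We now ask whether $\alpha$ can be recovered when the base is unknown. The kinds and values of the products are known, and probabilities are observed at all assortments.

**Theorem 5.1 (Identification)** *Consider two context models on the same kinds of products, with possibly different bases and parameters $\alpha,\alpha'>-1$. Suppose that one of the following holds.*

(a) *Both bases are finite, the first is not logit, $\alpha>0$, and the no-purchase probabilities of the two models agree.*

(b) *The first base is not parallel, and all choice probabilities of the two models agree.*

*Then $\alpha=\alpha'$, and for every $S$ the vector $(\epsilon_a-\epsilon_0:a\in S)$ has the same law under both bases.*

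By Theorem 3.1, part (a) fails for every logit base. By Lemma 4.7, part (b) covers every finite base that is not logit, for either sign of $\alpha$.

*Proof:* Primes refer to the second model, except on the one-variable function $\chi$ below.

*Part (a).* Suppose $\alpha\ne\alpha'$. We show that both bases are logit, which is a contradiction. This claim is symmetric in the two models, so we may assume that $\alpha>\alpha'$ and $\alpha>0$.

The two models have the same $\mathsf R_m$. By (5), on all test functions,
$$(1+\alpha)\mathsf B_m-\alpha\mathsf B_{m+1}=(1+\alpha')\mathsf B'_m-\alpha'\mathsf B'_{m+1}.$$
Let $\delta=\alpha/(1+\alpha)\in(0,1)$. Multiply by $\delta^{m-1}/(1+\alpha)$ and sum over $m$. The series converge by (4), and the left side telescopes:
$$\mathsf B_1=\frac{1+\alpha'}{1+\alpha}\,\mathsf B_1'+\frac{\alpha-\alpha'}{(1+\alpha)^2}\sum_{m\ge2}\delta^{m-2}\,\mathsf B'_m.\tag{9}$$
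All coefficients are positive.

Let $C$ and $C'$ be the orbit sets of the two bases. Since $\mathsf B_1(\omega d_C)=0$, Equation (9) gives $\mathsf B_m'(\omega d_C)=0$ for all $m$. By Lemma 4.6, the second base is logit.

The orbit set of a logit base is closed under products, so $\mathsf B_m'(\omega d_{C'})=0$ for all $m$. Then (9) gives $\mathsf B_1(\omega d_{C'})=0$. By (6), every $x_k$ lies in $C'$, so the first base is logit too.

*Part (b).* Suppose $\alpha\ne\alpha'$. Fix a list of kinds, and regard $W$ and $W'$ as functions of the vector $\boldsymbol\mu$ of values. By (2), their gradients are proportional.

Where $W>0$, we have $P>0$. So for $w>0$, the level set $\{W=w\}$ meets every line in direction $\mathbf 1$ exactly once, and it is a continuously differentiable graph over a hyperplane. The function $W'$ is constant on this graph. Thus $W'=\chi(W)$ on $\{W>0\}$ for some function $\chi$. Differentiating along $\mathbf 1$ gives
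$$\chi'(W)=\frac{1+\alpha P}{1+\alpha'P}.$$
The right side is injective in $P$, so $P=\pi(W)$ for some function $\pi$. By (3), $P^0=\pi(V)$ on $\{V>0\}$.

The inverse of $s\mapsto V(\boldsymbol\mu+s\mathbf 1)$, defined on $(0,\infty)$, therefore has derivative $1/\pi$ for every $\boldsymbol\mu$. So these functions are translates of one another, and so are their derivatives. The centered law of $M_S-\epsilon_0$ is thus independent of $\boldsymbol\mu$.

Sending some values to $-\infty$ shows that all nonempty sublists have this same centered law. Any two lists are sublists of a common one. So the first base is parallel, a contradiction.

*Recovering the noise.* In both cases, $\alpha=\alpha'$. By (2),
$$W(S)=\int_{-\infty}^0\frac{P(S+s)}{1+\alpha P(S+s)}\,ds,$$
so $W=W'$. Then (3) shows that the two bases have the same $q^0$. Finally,
$$q^0(S)=\Pr\{\epsilon_a-\epsilon_0\le-\mu_a\text{ for all }a\in S\},$$
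which is the joint distribution function of the noise differences. ■

## 6. Assortment Optimization

Consider a latent-class logit base with $d$ segments, segment probabilities $\theta_k$, and unit-scale Gumbel noise for all options. Product $a$ has revenue $r_a>0$ and preference weight $u_{ak}>0$ in segment $k$. Let $U_k=\sum_{a\in S}u_{ak}$ and $N_k=\sum_{a\in S}r_au_{ak}$. The expected revenue of $S$ is
$$\sum_k\theta_k\frac{N_k}{e^{\alpha W}+U_k},\qquad\text{where}\quad W=\sum_k\theta_k\log\big(1+U_ke^{-\alpha W}\big).$$

**Example 6.1 (Choice Overload)** Let $\alpha>0$ and $d=2$. Product 1 has the same large weight in both segments, so it sells with probability close to one when offered alone. Add a product with weights $(1,B)$. Then $W\ge\theta_2(\log B-\alpha W)$, so $W\to\infty$ as $B\to\infty$. Segment 1 stops buying, and the purchase probability is at most $\theta_2+o(1)$. With equal revenues, offering both products is optimal under every random utility model. Here it can lose almost all of the revenue.

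The standard rounding method for mixtures of logit models (see Désir et al. 2022) still applies.

**Proposition 6.2 (FPTAS)** *For fixed $d$ and fixed rational $\alpha>-1$, cardinality-constrained assortment optimization under this model has a fully polynomial-time approximation scheme.*

*Proof:* Let there be $N$ products, and fix $\eta>0$. Process the products in order. At each step, keep one assortment for each cardinality and each cell of a grid of mesh $\eta/N$ in the $2d$ coordinates $\log U_k,\log N_k$. The number of cells is polynomial in the input size and $1/\eta$. By induction, some retained assortment has the cardinality of an optimal one and differs from it by at most $\eta$ in each coordinate.

The function $W$ is increasing in each $U_k$. By (2), a common shift of $\eta$ changes it by at most $\eta/(1+\alpha)$. So the logarithms of the two revenues differ by at most $\eta\,(1+\max\{1,|\alpha|/(1+\alpha)\})$. Evaluate the retained assortments to accuracy $\eta$ by bisection on $W$, and return the best. ■

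## 7. Conclusion

The endogenous reference point of Bai et al. (2023) is well defined over a broad class of base models. Among finite bases, a positive effect is testable and identified precisely when the base is not logit. A latent-class logit base with a few segments that differ in their tastes has both properties and still admits an approximation scheme.

Our results concern exact probabilities over all assortments and values. They give no general bound on the number of products or transactions needed to detect a violation. We also do not classify rationalizability for infinitely many segments with small $\alpha$, or for negative $\alpha$ outside the setting of Theorem 4.3.
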